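# An Order Barrier for the Initial-Value Adjusting Method in Analytic Problems of the Least Squares Type

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $x(t;\eta)$ be the solution of the $n$-dimensional initial value problem

$$\frac{dx}{dt}=X(t,x),\qquad x(a)=\eta .$$

Given points $a=t_1<\dots<t_N=b$, matrices $L_j$ and data $d_j$, we seek a minimal point $\eta^*$ of

$$J(\eta)=\frac12\sum_{j=1}^N\|L_jx(t_j;\eta)-d_j\|^2 .$$

The initial-value adjusting method takes Gauss–Newton steps in which the Jacobian matrix is replaced by difference quotients with a fixed increment $\varepsilon$. Its fixed point $\hat\eta(\varepsilon)$ differs in general from $\eta^*$. We ask which orders in $\varepsilon$ this error can have, the order of a problem being the one that holds for all data.

Mitsui [11] adapted the method from Ojika and Kasue [12]. For the simple forward difference he obtained the bound $O(\varepsilon)$, and in a closing remark he inferred $o(\varepsilon)$. He also noticed that the difference quotients are exact for linear equations. Brown and Dennis [3] and Boggs and Dennis [2] studied the convergence of difference analogues of the Gauss–Newton and Levenberg–Marquardt methods. Gratton, Lawless and Nichols [9] bounded the displacement of the fixed point caused by an inexact Jacobian matrix. These works bound the error from above. To our knowledge it has not been asked how far the error can fall below the order of the difference formula without disappearing.

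We treat real-analytic $X$, nondegenerate minimal points at which the Jacobian matrix has full rank, and the standard forward and central formulas of any order $q$. Rounding and integration errors are ignored. Put $\kappa=n-\operatorname{rank}L_1$, the number of directions of the initial value that are not measured at $t=a$. We prove the following.

* Either $\hat\eta(\varepsilon)=\eta^*$ for all data and all small $\varepsilon$, or the order is at most $q+\kappa$ for forward formulas and at most $q+\kappa(\kappa+3)$ for central formulas (Theorem 1).
* For forward formulas and $\kappa<n$, every order from $q$ to $q+\kappa$ occurs (Theorem 2). For Mitsui's method the finite orders in dimension $n$ are precisely $1,2,\dots,n$. We do not know whether the central bound is attained for $\kappa\ge2$.
* Consider a nonlinear scalar equation of order $n$ which is autonomous, or polynomial in the unknown and its derivatives. Let the unknown be measured at $N\ge n+1$ points in fixed proportions. Then the order is exactly $q$, except for finitely many lengths of the interval in a given bounded range (Theorem 4).

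The last result rests on Theorem 3: such a scalar equation is linear whenever its solution is a polynomial in the initial values. In particular, the estimate $o(\varepsilon)$ of [11] is false in general. In §4 we show that it fails for the numerical example of [11], with the signs of the residuals as printed there.

The barrier is analogous to the Cayley–Salmon theorem and its extension by Landsberg [10], where a line having sufficient contact at a general point must lie in the variety. Our conditions concern curves and tangent spaces, and are related to the classical quasi-asymptotic curves (see [4]). Polynomial flows were classified in the plane by Bass and Meisters [1] and studied further in [5, 7]; we have not found Theorem 3 for general $n$ in this literature. Its proof uses the finiteness of the Wronski map, an idea taken from Eisenbud and Harris [6].

## §1. The Order of the Approximate Minimal Point

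Let $I=[a,b]$, and let $U$ be a connected open set of initial values whose solutions exist on $I$. Put

$$F(\eta)=(L_1x(t_1;\eta),\dots,L_Nx(t_N;\eta))\in\mathbf R^{nN},\qquad G(\eta)=F'(\eta),$$

so that $J=\frac12\|F-d\|^2$. By a *problem* we mean $X$, $U$, the $t_j$ and the $L_j$. The data $d$ are left free. We write $\partial_i=\partial/\partial\eta_i$.

**Assumption 1.** $X$ is real-analytic in $(t,x)$, and $G$ has rank $n$ at some point of $U$.

Then $F$ is analytic, and $G$ has rank $n$ on an open set $U_0$ of full measure in $U$. We call $\eta^*\in U_0$ a *regular minimal point* for $d$ if the residual $r=F(\eta^*)-d$ satisfies ${}^tG(\eta^*)r=0$ and the Hessian matrix

$$(1.1)\qquad H={}^tG(\eta^*)G(\eta^*)+\sum_\alpha r_\alpha F_\alpha''(\eta^*)$$

is positive definite.

The *forward formula* of order $q\ge1$ has nodes $c_l=l$, where $0\le l\le q$. The *central formula* of even order $q\ge 2$ has nodes $c_l=l-q/2$. Put $s=1$ in the first case and $s=2$ in the second. The weights $\gamma_l$ are defined by $\sum\gamma_lP(c_l)=P'(0)$ for all polynomials $P$ of degree at most $q$. The adjusting matrix $S=S(\varepsilon;\eta)$ has $i$-th column

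$$S_i=\frac1\varepsilon\sum_{l=0}^q\gamma_lF(\eta+c_l\varepsilon e_i),$$

and the iteration is

$$(1.2)\qquad \eta\longmapsto\eta-({}^tSS)^{-1}\,{}^tS\,(F(\eta)-d).$$

The method of [11] is the forward formula with $q=1$.

We need to know which moments $\mu_k=\sum\gamma_lc_l^k$ vanish for $k>q$. Let $\Omega(z)=\prod(z-c_l)$ and write $z^k=P(z)+\Omega(z)Q(z)$ with $\deg P\le q$. Since $\Omega(0)=0$, we have $\mu_k=P'(0)=-\Omega'(0)Q(0)$. Expanding $z^k/\Omega(z)$ at infinity shows that $Q(0)$ is the coefficient of $\zeta^{k-q-1}$ in $\prod(1-c_l\zeta)^{-1}$. This product is $\prod_{l=1}^q(1-l\zeta)^{-1}$ in the forward case and $\prod_{l=1}^{q/2}(1-l^2\zeta^2)^{-1}$ in the central case. Hence, for $k>q$, we have $\mu_k\ne0$ exactly when $k$ belongs to

$$K=\{q+1+sj:\ j=0,1,2,\dots\}.$$

Taylor's formula gives

$$(1.3)\qquad S_i=\partial_iF+\sum_{k\in K}\frac{\mu_k}{k!}\,\varepsilon^{k-1}\partial_i^kF .$$

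**Lemma 1.** *Let $\eta^*$ be a regular minimal point. For small $\varepsilon$, the map (1.2) has a unique fixed point $\hat\eta(\varepsilon)$ near $\eta^*$. It is analytic in $\varepsilon$, and*

$$(1.4)\qquad \hat\eta(\varepsilon)-\eta^*=-\bigl(H^{-1}+O(\varepsilon)\bigr)\sum_{k\in K}\frac{\mu_k}{k!}\,\varepsilon^{k-1}\beta_k,\qquad \beta_k=\bigl(\langle r,\partial_i^kF(\eta^*)\rangle\bigr)_{i=1}^n .$$

*Proof.* Near $(\eta^*,0)$ the matrix $S$ has rank $n$, so the fixed points are the zeros of $\mathscr T(\eta,\varepsilon)={}^tS\,(F(\eta)-d)$. This function is analytic, with $\mathscr T(\eta^*,0)=0$ and $\mathscr T_\eta(\eta^*,0)=H$. The implicit function theorem gives $\hat\eta(\varepsilon)=\eta^*+O(\varepsilon)$. Therefore

$$0=\mathscr T(\hat\eta,\varepsilon)=\mathscr T(\eta^*,\varepsilon)+(H+O(\varepsilon))(\hat\eta-\eta^*).$$

By (1.3), $\mathscr T(\eta^*,\varepsilon)$ is the sum in (1.4). $\square$

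The *order* of a problem is the largest integer $p$ such that $\hat\eta(\varepsilon)-\eta^*=O(\varepsilon^p)$ for every $d$ and every regular minimal point. If there is no largest $p$, then analyticity gives $\hat\eta(\varepsilon)=\eta^*$ in every case for all small $\varepsilon$, and we call the problem *exact*. Consider the conditions

$$(C_k)\qquad \partial_i^kF(\eta)\in\operatorname{Im}G(\eta)\quad\text{for all }\eta\in U_0\text{ and }1\le i\le n .$$

**Lemma 2.** *A problem is exact if and only if $(C_k)$ holds for all $k\in K$. Otherwise its order is $p=k-1$, where $k$ is the least element of $K$ for which $(C_k)$ fails. In that case, for almost every $d$, each local minimal point in $U_0$ is regular and satisfies*

$$\hat\eta(\varepsilon)-\eta^*=c\,\varepsilon^p+O(\varepsilon^{p+1}),\qquad c\neq0 .$$

*Proof.* Since $r\perp\operatorname{Im}G$, condition $(C_k)$ implies $\beta_k=0$. Conversely, suppose that $(C_k)$ fails at $\eta^*$. There are arbitrarily small $r\perp\operatorname{Im}G(\eta^*)$ with $\beta_k\ne0$. For $d=F(\eta^*)-r$, the point $\eta^*$ is then regular by (1.1). Thus (1.4) proves the first two assertions.

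For the last assertion, consider the $nN$-dimensional manifold

$$\mathscr N=\{(\eta,r):\ \eta\in U_0,\ {}^tG(\eta)r=0\}$$

and the map $\pi:\mathscr N\to\mathbf R^{nN}$ given by $\pi(\eta,r)=F(\eta)-r$. Condition $(C_k)$ is the vanishing of certain analytic minors on the connected set $U$. So if it fails, it fails at almost every $\eta$. At such $\eta$, the equation $\beta_k=0$ defines a proper subspace of the residuals. Hence $\{\beta_k=0\}$ is a null set in $\mathscr N$, and its image under $\pi$ is null.

Finally, the kernel of the differential of $\pi$ consists of the vectors $(\xi,G\xi)$ with $H\xi=0$. By Sard's theorem, for almost every $d$ the matrix $H$ is nonsingular at all stationary points in $U_0$. $\square$

*Remark.* The argument for $o(\varepsilon)$ in [11] takes an integral over $[a,t_j]$ out of a sum over $j$, in order to apply ${}^tGr=0$. This is not legitimate, because the integral depends on $j$. The same step is used there to identify $H$ with ${}^tGG$ and to prove convergence, so we do not rely on those statements.

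At $\varepsilon=0$, the derivative of (1.2) at $\eta^*$ is $\mathrm{Id}-({}^tGG)^{-1}H$. Thus $\hat\eta(\varepsilon)$ attracts the iteration when $r$ and $\varepsilon$ are small. The proof of Lemma 2 shows that small residuals already determine the order.

## §2. The Order Barrier

By Lemma 2, we must show that finitely many of the conditions $(C_k)$ imply all of them. For $s=1$ the next lemma is the classical Wronskian criterion. For $s=2$ the hypothesis involves only every second derivative, and a dimension count is needed.

**Lemma 3.** *Let $\nu$ and $z$ be analytic $\mathbf R^m$-valued functions on an open interval, and let $s\ge1$. If*

$$\langle\nu,z^{(sj)}\rangle\equiv0\qquad\text{for }\ 0\le j<m+(s-1)\binom m2,$$

*then this identity holds for all $j\ge0$.*

*Proof.* If the components of $\nu$ are linearly dependent over $\mathbf R$, write $\nu=A\tilde\nu$ with $A$ constant and $\tilde\nu$ having fewer components, and replace $z$ by ${}^tAz$. The case $\nu=0$ is trivial, so we may assume that the components are independent. By analyticity we may also shrink the interval so that their Wronskian has no zero.

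Let $Z$ be the vector space of analytic functions $\zeta$ satisfying

$$(2.1)\qquad \langle\nu,\zeta^{(sj)}\rangle\equiv0,\qquad 0\le j<m .$$

We claim that $\dim Z\le\delta$, where $\delta=(s-1)\binom m2$.

Put $g_i=\langle\nu^{(i)},\zeta\rangle$. The functions $g_0,\dots,g_{m-1}$ determine $\zeta$. Each $g_i$ with $i\ge m$ is a combination of them, with analytic coefficients depending only on $\nu$. By induction on $l$,

$$\langle\nu,\zeta^{(l)}\rangle=\sum_{i=0}^l(-1)^i\binom li g_i^{(l-i)} .$$

Fix a point $u_0$. For $i<m$, assign to the number $g_i^{(\rho)}(u_0)$ the *weight* $i+\rho$. Given $w\ge0$, put $e=\min(m-1,\lfloor w/s\rfloor)$. For $0\le j\le e$, differentiate the $j$-th equation of (2.1) $w-sj$ times. This gives

$$(2.2)\qquad \sum_{i=0}^{\min(m-1,w)}(-1)^i\binom{sj}{i}g_i^{(w-i)}(u_0)=\text{a linear combination of numbers of weight}<w .$$

Indeed, a term $g_i^{(w-i)}$ with $i\ge m$ involves at most $w-m$ derivatives of $g_0,\dots,g_{m-1}$.

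The matrix $\bigl(\binom{sj}{i}\bigr)_{0\le i,j\le e}$ is nonsingular, because $\binom{\lambda}{i}$ is a polynomial in $\lambda$ of degree exactly $i$. So (2.2) expresses the numbers of weight $w$ with $i\le e$ through those with $i>e$ and those of lower weight. For $i<m$, the inequality $i>e$ means $si>w$, that is, $\rho<(s-1)i$.

By induction on $w$, the Taylor series of $g_0,\dots,g_{m-1}$ at $u_0$ are therefore determined linearly by the numbers

$$g_i^{(\rho)}(u_0),\qquad 0\le i<m,\quad 0\le\rho<(s-1)i .$$

There are $\delta$ of these, which proves the claim.

By hypothesis, the $\delta+1$ functions $z,z^{(s)},\dots,z^{(s\delta)}$ belong to $Z$. Hence one of them is a linear combination of its predecessors with constant coefficients. Differentiating this relation repeatedly, we find that every $z^{(sj)}$ belongs to $Z$. $\square$

Recall that $\kappa=\dim\ker L_1$. The first block of $F$ is $L_1\eta$. Thus the first block of $G\xi$ is $L_1\xi$, while that of $\partial_i^kF$ is zero for $k\ge2$. Consequently

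$$(2.3)\qquad \partial_i^kF\in\operatorname{Im}G\iff\partial_i^kF\in G(\ker L_1)\qquad(k\ge2).$$

**Theorem 1.** *Under Assumption 1, a problem is either exact or has an order $p$ satisfying*

$$q\le p\le q+\kappa\quad\text{for the forward formula},$$

$$q\le p\le q+\kappa(\kappa+3)\quad\text{for the central formula}.$$

*For the forward formula with $q=1$, a finite order also satisfies $p\le n$.*

*Proof.* The lower bound follows from Lemma 1. Put $m=\kappa+1$ and $M=m+(s-1)\binom m2$. Suppose that $(C_{q+1+sj})$ holds for $0\le j<M$. We show that the problem is exact.

Fix $\eta\in U_0$ and $i$, and restrict all functions to a short segment $\eta+ue_i$ in $U_0$. Let $A(u)$ be the matrix obtained by applying $G$ to a fixed basis of $\ker L_1$. It has rank $\kappa$. Put $z(u)=\partial_i^{q+1}F$. By (2.3), we have $z^{(sj)}\in\operatorname{Im}G$ exactly when all $m\times m$ minors of $(A,z^{(sj)})$ vanish.

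Choose $m$ rows and expand the corresponding minor along its last column. It equals $\langle\nu,\tilde z^{(sj)}\rangle$, where $\tilde z$ consists of the chosen components of $z$ and the cofactor vector $\nu$ does not depend on $j$. (If $\kappa=0$, then $\nu=1$.) By Lemma 3, the minor vanishes for all $j$. Hence the problem is exact.

If the problem is not exact, the first failure therefore occurs at some $j\le M-1$. Lemma 2 gives $p\le q+s(M-1)$. This is $q+\kappa$ for $s=1$ and $q+\kappa(\kappa+3)$ for $s=2$.

For $q=1$, repeat the argument with $A=G$, $z=\partial_iF$ and $m=n+1$. Since $(C_1)$ always holds, the conditions $(C_2),\dots,(C_{n+1})$ imply all the others. Thus $p\le n$. $\square$

By Lemma 2, an error of smaller order than the barrier at regular minimal points for a set of data of positive measure already forces exactness. When the whole initial value is measured, (2.3) gives a complete description.

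**Corollary.** *If $L_1$ is nonsingular, the problem is exact when $F$ is a polynomial of degree at most $q$ in each variable. Otherwise its order is $q$.*

We next show that the bound for forward formulas cannot be improved.

**Theorem 2.** *Let $0\le\kappa<n$ and $q\le p\le q+\kappa$. There is a problem in dimension $n$, satisfying Assumption 1 and with $\dim\ker L_1=\kappa$, whose order for the forward formula of order $q$ is $p$. If $\kappa\le n-2$, one may take an autonomous polynomial equation, a single matrix $L_1=\dots=L_N$, and any $N\ge\kappa+2$ observation points.*

*Proof.* Take $a=0$ and write $u=\eta_1$. For $n=1$, apply the Corollary to $\dot x=-x^2$ with $L_j=1$ and $U=\{u>0\}$. For $n\ge2$ we distinguish two cases.

*First case: $\kappa\le n-2$.* Consider

$$(2.4)\qquad \dot x_1=1,\qquad \dot x_2=x_1x_3+x_1^{p+1},\qquad \dot x_l=x_{l+1}\quad(3\le l\le\kappa+1),$$

with $\dot x_l=0$ for all remaining $l\ge3$. If $\kappa=0$, omit the term $x_1x_3$. Let every $L_j$ be the coordinate projection that erases $x_3,\dots,x_{\kappa+2}$. Then

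$$x_2(t)=\eta_2+\int_0^t\{(u+\tau)v(\tau)+(u+\tau)^{p+1}\}\,d\tau,\qquad v(\tau)=\sum_{l=0}^{\kappa-1}\eta_{l+3}\frac{\tau^l}{l!}.$$

A vector of $G(\ker L_1)$ has nonzero entries only in the $x_2$-positions, where they are

$$(2.5)\qquad \int_0^{t_j}(u+\tau)\tilde v(\tau)\,d\tau,\qquad \deg\tilde v<\kappa .$$

These are the values of a polynomial of degree at most $\kappa+1$, which is determined by its $N\ge\kappa+2$ values. So $G$ is injective on $\ker L_1$, and hence has rank $n$.

The map $F$ is affine in each $\eta_i$ with $i\neq1$. For $q+1\le k\le p+1$, the vector $\partial_1^kF$ is a nonzero multiple of the vector with $x_2$-entries

$$\int_0^{t_j}(u+\tau)^{p+1-k}\,d\tau$$

and other entries zero. If $k\le p$, this has the form (2.5), since $p-k\le\kappa-1$. If $k=p+1$, it does not, since $(u+\tau)\tilde v(\tau)\equiv1$ is impossible. By Lemma 2 and (2.3), the order is $p$.

*Second case: $\kappa=n-1\ge1$.* Take $N\ge n+1$ and a polynomial $\theta$ with $\theta(0)=0$ and $\theta(t_j)=t_j^{-q-1}$ for $j\ge2$. With $\sigma=1+tx_1$ and the convention $x_{n+1}=0$, consider

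$$\dot x_1=0,\qquad \dot x_2=\frac{x_1x_2}{\sigma}+\sigma x_3+\theta'\sigma^{p+1}+p\,\theta x_1\sigma^p,\qquad \dot x_l=x_{l+1}\quad(3\le l\le n).$$

On $U=\{u>0\}$, direct differentiation verifies that

$$x_2(t)=(1+ut)v(t)+\theta(t)(1+ut)^{p+1},\qquad v(t)=\sum_{l=0}^{\kappa-1}\eta_{l+2}\frac{t^l}{l!}.$$

Let $L_1$ retain only $x_1$, and let $L_2,\dots,L_N$ retain only $x_2$.

The space $G(\ker L_1)$ consists of the values at $t_2,\dots,t_N$ of the polynomials of degree at most $\kappa$ that are divisible by $1+ut$. There are at least $\kappa+1$ such points, so the values determine the polynomial and $G$ has rank $n$.

Again $F$ is affine in each $\eta_i$ with $i\ne1$. For $q+1\le k\le p+1$, the vector $\partial_1^kF$ is a nonzero multiple of the vector of values of

$$t^{k-q-1}(1+ut)^{p+1-k}.$$

This polynomial has degree $p-q\le\kappa$, and it is divisible by $1+ut$ exactly when $k\le p$. So the order is $p$. $\square$

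For $\kappa\ge1$, deleting $x_1^{p+1}$ from (2.4) leaves an exact problem for a nonlinear equation. Taking $q=1$ and $\kappa=n-1$ in Theorem 2, we see that the finite orders of Mitsui's method in dimension $n$ are precisely $1,\dots,n$.

*Remark.* The central bound is attained for $\kappa=0$ by the Corollary. It is also attained for $\kappa=1$. Choose functions $P_1,P_2$ on $u>0$ with $P_1^{(q+1)}=u^{-1/2}$ and $P_2^{(q+1)}=u^{3/2}$. Consider

$$\dot x_1=\dot x_4=0,\qquad \dot x_2=x_4+P_1(x_1),\qquad \dot x_3=x_1^2x_4+P_2(x_1),$$

with every $L_j$ erasing only $x_4$. By (2.3), $(C_k)$ holds exactly when $(P_1^{(k)},P_2^{(k)})$ is parallel to $(1,u^2)$. For $k=q+1,\ q+3,\ q+5$, these vectors are

$$(u^{-1/2},u^{3/2}),\qquad \tfrac34(u^{-5/2},u^{-1/2}),\qquad \tfrac3{16}(35u^{-9/2},3u^{-5/2}).$$

Only the third fails the condition, so the order is $q+4$. The sharpness for $\kappa\ge2$ remains open.

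## §3. Scalar Equations

We now consider

$$(3.1)\qquad y^{(n)}=f(t,y,y',\dots,y^{(n-1)}),$$

written as a system for $x=(y,\dots,y^{(n-1)})$. We call (3.1) *linear* if $f$ is affine in $x$ for $t\in I$. If only $y$ is measured, then $\kappa=n-1$, and Theorem 1 leaves room for high orders. We shall see that they are exceptional under the following hypothesis.

**Assumption 2.** One of the following holds.

(i) $f$ is independent of $t$ and analytic on a connected open subset of $\mathbf R^n$.

(ii) $f$ is a polynomial in $x$ whose coefficients are analytic on $I$.

**Theorem 3.** *Under Assumption 2, suppose that for each $t\in I$ the solution $y(t;\eta)$ is a polynomial function of $\eta\in U$. Then (3.1) is linear.*

*Proof.* We proceed in three stages.

*First stage.* Uncountably many values of $t$ share a bound $D$ for the degree. For these $t$, all $\eta$-derivatives of order $D+1$ vanish. By analyticity they vanish for every $t\in I$. Hence

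$$y(t;\eta)=\sum_{|\alpha|\le D}y_\alpha(t)\eta^\alpha$$

with $y_\alpha$ analytic on $I$. In case (i), the identity $f(\eta)=y^{(n)}(a;\eta)$ on $U$ shows that $f$ is a polynomial. So we may assume (ii).

The equation and its initial conditions are now polynomial identities in $\eta$. They therefore hold for all $\eta\in\mathbf C^n$.

*Second stage.* The functions $\varphi_l=\partial_ly$ solve the variational equation, with

$$(3.2)\qquad \varphi_l^{(k-1)}(a)=\delta_{kl},\qquad 1\le k,l\le n .$$

By Liouville's formula, their Wronskian is

$$\exp\int_a^tf_{x_n}(\tau,x(\tau;\eta))\,d\tau .$$

For fixed $t$ this is a polynomial in $\eta$ with no zero in $\mathbf C^n$. Thus it is a function $W(t)$ independent of $\eta$, and $W(a)=1$.

*Third stage.* Let $V$ be the complex span of the $y_\alpha$. The Wronskian defines a linear map $\mathrm{Wr}$ on $\Lambda^nV$. Let $Y$ be the set of $n$-dimensional subspaces of $V$ whose Wronskian belongs to $\mathbf CW$. In the Plücker embedding, $Y$ is a linear section of the Grassmannian, and so it is a projective algebraic set.

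Linearly independent analytic functions have a Wronskian that is not identically zero. The Wronskian of a member of $Y$ is therefore a nonzero multiple of $W$, and does not vanish at $a$. Thus $Y$ misses the hyperplane $\mathrm{Wr}(\cdot)(a)=0$. A projective algebraic set that misses a hyperplane is finite.

The subspace $\operatorname{span}(\varphi_1,\dots,\varphi_n)$ belongs to $Y$ and depends continuously on $\eta$. Hence it is constant. Its basis satisfying (3.2) is unique, so each $\varphi_l$ is independent of $\eta$. It follows that

$$x(t;\eta)=x(t;0)+\Phi(t)\eta,\qquad \det\Phi(t)=W(t)\ne0 .$$

Since $f(t,x(t;\eta))=y^{(n)}(t;\eta)$ is affine in $\eta$, the function $f$ is affine in $x$. $\square$

*Remark.* Assumption 2 cannot be replaced by analyticity alone. For small $\eta$, the functions $y=\eta_1+\eta_2t+\eta_1\eta_2t^2$ on $[0,1]$ are the solutions of a nonlinear analytic equation of order two.

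Theorem 3 also shows that, under (ii), the solutions of a nonlinear equation never span a finite-dimensional space. If they did, $y(\cdot\,;\eta)$ would depend linearly on finitely many derivatives $y^{(k)}(a;\eta)$, and these are polynomials in $\eta$. Without (ii) there are many such equations [8].

**Theorem 4.** *Let (3.1) be nonlinear and satisfy Assumption 2. Fix a forward or central formula of order $q$, and numbers $0=\tau_1<\dots<\tau_N=1$ with $N\ge n+1$. For $0<h\le b-a$, consider the problem on $[a,a+h]$ with*

$$t_j=a+h\tau_j,\qquad L_j=\operatorname{diag}(1,0,\dots,0).$$

*For all but finitely many $h$, this problem satisfies Assumption 1 and has order exactly $q$.*

*Proof.* If $\partial_i^{q+1}y$ vanished on $I\times U$ for every $i$, then $y$ would be a polynomial in $\eta$, contrary to Theorem 3. Choose $i$ and $\eta$ such that $\psi=\partial_i^{q+1}y(\cdot\,;\eta)$ is not identically zero.

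The first $n$ Taylor coefficients of $y$ at $a$ are linear in $\eta$, and $q+1\ge2$. Therefore

$$\psi(t)=c(t-a)^k+\cdots,\quad c\neq0,\quad k\ge n,\qquad\qquad \varphi_l(t)=\frac{(t-a)^{l-1}}{(l-1)!}+\cdots .$$

The determinant

$$\Delta(h)=\det\bigl(\varphi_1(t_j),\dots,\varphi_n(t_j),\psi(t_j)\bigr)_{j=1}^{n+1}$$

is analytic on $[0,b-a]$. For some $c'\ne0$,

$$\Delta(h)=c'h^{k+\binom n2}\Bigl\{\det\bigl(1,\tau_j,\dots,\tau_j^{n-1},\tau_j^k\bigr)_{j=1}^{n+1}+O(h)\Bigr\}.$$

The last determinant is nonzero. Otherwise a nontrivial combination of $1,\tau,\dots,\tau^{n-1},\tau^k$ would vanish at $0$ and at $n$ positive points. It would have at most $n$ nonzero terms, which contradicts Descartes' rule of signs.

Thus $\Delta$ has finitely many zeros. For any other $h$, the matrix $(G,\partial_i^{q+1}F)$ has rank $n+1$ at $\eta$. So $\eta\in U_0$ and $(C_{q+1})$ fails. Lemma 2 gives the conclusion. $\square$

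Exceptional lengths do occur. For $y'=2+\sin y$ and $h=2\pi/\sqrt3$, we have $y(a+h;\eta)=\eta+2\pi$. The problem with $N=2$ is then exact.

## §4. An Example

The example of [11] is the reactor equation

$$(4.1)\qquad y''+3y'=3y^2,\qquad -1\le t\le1,$$

with $y$ measured at eleven equally spaced points and $q=1$. The computed solution is positive. Subtracting the data in Table 4.1 of [11] from the last iterate in its Table 4.2 gives the following residuals.

| $t_j$ | −1.0 | −0.8 | −0.6 | −0.4 | −0.2 | 0.0 | 0.2 | 0.4 | 0.6 | 0.8 | 1.0 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $10^6r_j$ | 1.91 | 0.33 | −3.83 | −8.51 | −3.33 | −2.22 | −2.41 | −5.03 | −2.49 | 3.43 | 8.06 |

They change sign exactly twice, and this alone determines the order of the error for these data.

**Proposition.** *Let $\eta^*$ be a regular minimal point for (4.1) whose solution is nonnegative. Suppose that there are $t'<t''$ in $(-1,1)$, different from all $t_j$, such that $r_j<0$ for $t'<t_j<t''$ and $r_j>0$ otherwise. Then both components of $\beta_2$ are positive, and for $q=1$*

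$$\hat\eta(\varepsilon)-\eta^*=-\tfrac12\varepsilon H^{-1}\beta_2+O(\varepsilon^2)$$

*is not $o(\varepsilon)$.*

*Proof.* Put $\mathscr Lz=z''+3z'-6yz$ and $\psi_i=\partial_i^2y$. Differentiating (4.1) gives

$$\mathscr L\varphi_i=0,\qquad \mathscr L\psi_i=6\varphi_i^2 .$$

Since $y\ge0$, the maximum principle [13, Chapter 1] applies: a function with $\mathscr Lz\ge0$ that attains a nonnegative maximum in the interior of an interval is constant there. In particular, the Dirichlet problem for $\mathscr L$ on $[t',t'']$ is uniquely solvable. So we can choose constants $\lambda_1,\lambda_2$ such that

$$z=\psi_i-\lambda_1\varphi_1-\lambda_2\varphi_2$$

vanishes at $t'$ and $t''$.

The function $z$ is analytic and not identically zero, since $\mathscr Lz=6\varphi_i^2$. Hence it is not constant on any subinterval, and the maximum principle gives $z<0$ on $(t',t'')$. If $z(t)\le0$ at a point $t$ outside $[t',t'']$, then $z$ has a nonnegative interior maximum on the smallest interval containing $t,t',t''$. This is impossible, so $z>0$ outside $[t',t'']$.

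Thus $r_jz(t_j)>0$ for every $j$. Since ${}^tGr=0$,

$$(\beta_2)_i=\sum_jr_j\psi_i(t_j)=\sum_jr_jz(t_j)>0 .$$

The expansion follows from Lemma 1, with $\mu_2=1$. $\square$

The application to the data of [11] takes the computed minimal point as regular and the printed signs as correct. The first-order term could not be seen in that computation, where $\varepsilon=10^{-8}$ and all residuals are below $10^{-5}$.
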